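\documentclass[preprint,3p,authoryear]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\E}{\mathsf{E}}
\newcommand{\Pb}{\mathsf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sp}{\mathbb{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\In}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{harris}{Harris' theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{A short proof of geometric ergodicity for Fourier transform MCMC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fourier transform MCMC computes expectations by running a Markov chain whose target is
proportional to the modulus of a characteristic function. Belomestny and Iosipoi showed that,
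for symmetric infinitely divisible distributions with heavy tails and stable-like small jumps,
the Metropolis-Hastings random walk is geometrically ergodic in the Fourier domain but not in the
original one. We give a short proof of this result, in which the only ergodic theorem used is that
of Harris. The idea is that a symmetric L\'evy exponent differs by a bounded amount from a
function with bounded Hessian, so that the drift condition follows from dominated convergence.
The proof works for every symmetric proposal density and needs no moments of the large jumps.
We also recover the results of these authors on stable distributions and on the Langevin algorithm.
\end{abstract}

\end{frontmatter}

\section*{Introduction}

Markov Chain Monte Carlo (MCMC) algorithms with local moves converge slowly when the target
$\pi$ has heavy tails, see \citet{MT96}, \citet{JH00}, and \citet{JT03}. \citet{BI19} proposed to
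sample instead from a density $p$ proportional to the modulus of the Fourier transform of $\pi$.
Their main theoretical result, Corollary~2 of their paper, concerns the Metropolis-Hastings
random walk and a symmetric infinitely divisible $\pi$. If the L\'evy measure has no exponential
moments, the chain for $\pi$ is not geometrically ergodic. If the small jumps are asymptotically
stable of index $\alpha>1$ and the proposal satisfies an acceptance condition, the chain for $p$ is
geometrically ergodic. Their proof reduces these claims to three earlier results. The positive part
uses Theorem~4.1 of \citet{JH00}, which is proved by describing the level surfaces of the target and
estimating the measure of thin shells around them. The negative part uses Corollary~3.4 of the same
paper, which goes through drift functions and return times, and the exponential moment theorem of
\citet[Theorem~25.17]{Sato99}. We know of no other proof.

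The purpose of this paper is to give a direct proof that needs none of these three results.
Write $p\propto e^{-\psi}$. The large jumps contribute a bounded function to $\psi$, and the rest
of $\psi$ has a bounded Hessian. Hence the increment $\psi(u+z)-\psi(u)$ is linear in $z$, up to an
error bounded in $u$. One integral estimate shows that the slope tends to infinity with $|u|$.
Far from the origin, half of the proposals therefore lower $\psi$ by a large amount and the other
half are rejected, which gives the drift condition. No level surfaces appear, and the acceptance
condition turns out to hold automatically. In the original domain, the Cauchy--Schwarz inequality
gives a recursion for the tails of $\pi$, and a single large jump is enough to violate it.

There are five sections. Sections~\ref{sec:framework} and~\ref{sec:alg} introduce the distributions
and the algorithms. In Section~\ref{sec:erg} we prove criteria for geometric ergodicity, and in
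Section~\ref{sec:ex} we apply them to infinitely divisible and stable distributions.
Section~\ref{sec:disc} contains closing comments. The main result is Theorem~\ref{thm:main}. Its
proof uses only Harris' theorem, Lemma~\ref{lem:stay}, and Proposition~\ref{prop:rw}, and can be
read without the material on the Langevin algorithm.

\section{General framework}\label{sec:framework}

Throughout, $\pi$ is a symmetric infinitely divisible distribution on $\R^d$ with triplet
$(\Sigma,\mu,\nu)$. This means that its Fourier transform is
\begin{equation}\label{eq:LK}
  \F[\pi](u)=e^{i\ip{\mu}{u}-\psi(u)},\qquad
  \psi(u)=\frac12\ip{u}{\Sigma u}+\int_{\R^d}\bigl(1-\cos\ip{u}{x}\bigr)\,\nu(dx),
\end{equation}
where $\Sigma$ is positive semidefinite and $\nu$ is a symmetric measure on $\R^d\setminus\{0\}$
with $\int\min\{1,|x|^2\}\,\nu(dx)<\infty$. The function $\psi$ is continuous and nonnegative.
A measure and its density share one symbol, and $\pi$ is understood to have a density whenever
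it is the target of an algorithm. If $C_p=\int e^{-\psi(u)}\,du$ is finite, we put
$p=e^{-\psi}/C_p\propto|\F[\pi]|$. For $g\in L^1(\R^d)\cap L^2(\R^d)$, Parseval's formula then reads
\[
  \E_\pi[g]=\frac{C_p}{(2\pi)^d}\,\E_{X\sim p}\bigl[\F[g](-X)\,e^{i\ip{\mu}{X}}\bigr].
\]
So $\E_\pi[g]$ can be estimated from a chain with target $\pi$ (original domain) or from a chain
with target $p$ (Fourier domain). We write $\|\cdot\|$ for the operator norm of a matrix, $\Sp$ for
the unit sphere of $\R^d$, and $d\theta$ for its surface measure (counting measure if $d=1$).

\section{MCMC algorithms}\label{sec:alg}

Let $\rho$ be a target density. From the state $x$, the Metropolis-Hastings algorithm draws $y$
from a proposal density $q(x,\cdot)$ and moves there with probability
\[
  \min\Bigl\{1,\frac{\rho(y)q(y,x)}{\rho(x)q(x,y)}\Bigr\},
\]
taken to be $1$ if the denominator vanishes. If the move is rejected, the state does not change.
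The resulting kernel $P$ is reversible with respect to $\rho$, and hence self-adjoint on $L^2(\rho)$.
We consider two proposals.
\begin{description}
  \item{\textit{Metropolis-Hastings Random Walk (MHRW).}} The proposal is $x+Z$, where $Z$ has a
  density $q$ with $q(z)=q(-z)$. Nothing else is assumed about $q$.
  \item{\textit{Metropolis-Adjusted Langevin Algorithm (MALA).}} The proposal is
  $x+\gamma\nabla\log\rho(x)+\sqrt{2\gamma}\,Z$, where $Z$ is standard normal and $\gamma>0$ is a
  fixed step size.
\end{description}

\section{Criteria for geometric ergodicity}\label{sec:erg}

A kernel $P$ with invariant distribution $\rho$ is called geometrically ergodic if
\begin{equation}\label{eq:ge}
  \|P^n(x,\cdot)-\rho\|_{\mathrm{TV}}\le M(x)\,r^n,\qquad n\ge1,
\end{equation}
for some $r\in(0,1)$ and some $M$ that is finite $\rho$-almost everywhere. Taking the smallest such
$M$, we may assume that it is measurable. To establish \eqref{eq:ge} we use the following classical
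result.

\begin{harris}
A Markov kernel $P$ on $\R^d$ with invariant distribution $\rho$ is geometrically ergodic, with $M$
finite everywhere, if it satisfies two conditions.
\begin{description}
  \item[--] (Drift) There is a continuous $V>0$, tending to infinity as $|x|\to\infty$, such that
  $PV$ is bounded on bounded sets and $\limsup_{|x|\to\infty}PV(x)/V(x)<1$.
  \item[--] (Minorization) For every $R>0$ there are $m\ge1$ and $\varepsilon>0$ such that
  $P^m(x,dy)\ge\varepsilon\In_{\{|y|\le R\}}\,dy$ whenever $|x|\le R$.
\end{description}
\end{harris}

This is Theorem~1.2 of \citet{HM11} applied to $P^m$. Indeed, the drift condition gives
$\lambda<1$ and $b<\infty$ with $P^mV\le\lambda V+b$ for all $m\ge1$, the sublevel sets of $V$ are
bounded, and the left side of \eqref{eq:ge} is nonincreasing in $n$.

To disprove \eqref{eq:ge} we use the next lemma. It amounts to the spectral gap of a geometrically
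ergodic reversible chain \citep{RR97}, tested on an indicator as in \citet{LS88}. The proof is the
familiar iteration of the Cauchy--Schwarz inequality.

\begin{lemma}\label{lem:stay}
Let $P$ be reversible with respect to $\rho$ and satisfy \eqref{eq:ge}. If $X_0\sim\rho$ and $X_1$
is the next state of the chain, then for every Borel set $B$,
\[
  \Pb(X_0\in B,\ X_1\in B)\le\bigl(r+\rho(B)\bigr)\rho(B).
\]
\end{lemma}

\begin{proof}
By monotone convergence we may assume that $M$ is bounded on $B$. We may also assume that
$0<\rho(B)<1$. Put $f=\In_B-\rho(B)$ and $a_n=\ip{f}{P^nf}_\rho/\ip{f}{f}_\rho$, with inner products
in $L^2(\rho)$. Since
\[
  \ip{f}{P^nf}_\rho=\int_B\bigl(P^n(x,B)-\rho(B)\bigr)\,\rho(dx),
\]
we have $a_n=O(r^n)$. Self-adjointness and the Cauchy--Schwarz inequality give $a_n^2\le a_{2n}$.
Thus $a_1^n\le a_n$ for $n=2,4,8,\dots$, and so $a_1\le r$. As $\ip{f}{f}_\rho\le\rho(B)$, the claim
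follows.
\end{proof}

\subsection{Metropolis-Hastings Random Walk}

The necessary condition below is known, see \citet{MT96}, \citet{JH00}, and \citet{JT03}. We derive
it from a tail recursion in the manner of \citet{GM83}. For the sufficient condition we use the
Lyapunov function $\rho^{-1/2}$ of \citet{RT96a}. A Taylor expansion was combined with the symmetry
$z\mapsto-z$ by \citet{ALPW24} and \citet{Power26} to bound acceptance rates. \citet{LZL26} show, for
strictly log-concave light-tailed targets on the line, that half of the proposals are rejected in the
tails.

\begin{proposition}[MHRW]\label{prop:rw}
Consider MHRW with target $\rho$ and any symmetric proposal density $q$.
\begin{description}
  \item[--] (Necessary condition) Geometric ergodicity implies that
  $\int e^{s|x|}\rho(x)\,dx<\infty$ for some $s>0$.
  \item[--] (Sufficient condition) Let $\rho\propto e^{-U}$, where $U$ is continuous and
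  $U(u)\to\infty$ as $|u|\to\infty$. Suppose that $U-W$ is bounded for some $W\in C^2(\R^d)$ with
  bounded Hessian and with $|\nabla W(u)|\to\infty$ as $|u|\to\infty$. Then the chain is
  geometrically ergodic.
\end{description}
\end{proposition}

\begin{proof}
\emph{Necessary condition.} Let $X_0\sim\rho$ and $T(t)=\Pb(|X_0|>t)$. Choose $K>0$ with
$\Pb(|Z|\le K)>r$. If $|X_0|>t+K$ and $|Z|\le K$, then both $X_0$ and $X_1$ lie in $\{|x|>t\}$,
whether or not the move is accepted. Since $Z$ is independent of $X_0$, Lemma~\ref{lem:stay} gives
\[
  \Pb(|Z|\le K)\,T(t+K)\le\bigl(r+T(t)\bigr)T(t).
\]
As $T(t)\to0$, there is $\beta<1$ with $T(t+K)\le\beta T(t)$ for all large $t$. Hence $T$ decays
exponentially.

\emph{Sufficient condition.} For $V=e^{U/2}$, the definition of the algorithm gives
\[
  \frac{PV(u)}{V(u)}=\E\,h\bigl(U(u+Z)-U(u)\bigr),\qquad
  h(t)=\begin{cases}e^{t/2},&t\le0,\\ 1-e^{-t}+e^{-t/2},&t>0.\end{cases}
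\]
The function $h$ is bounded, with $h(-\infty)=0$ and $h(+\infty)=1$. In particular, $PV$ is bounded
on bounded sets. By Taylor's formula for $W$, for each fixed $z$,
\begin{equation}\label{eq:incr}
  U(u+z)-U(u)=\ip{\nabla W(u)}{z}+O(1)\qquad\text{uniformly in }u.
\end{equation}
Every sequence with $|u_n|\to\infty$ has a subsequence along which $\nabla W(u_n)/|\nabla W(u_n)|$
converges to some $v\in\Sp$. Along it, the increment \eqref{eq:incr} tends to $+\infty$ if
$\ip{v}{z}>0$ and to $-\infty$ if $\ip{v}{z}<0$. Each of these half-spaces has probability $1/2$
under the symmetric density $q$. By dominated convergence, the ratio $PV/V$ tends to $1/2$ along
the subsequence. Therefore
\begin{equation}\label{eq:half}
  \lim_{|u|\to\infty}\frac{PV(u)}{V(u)}=\frac12,
\end{equation}
and the drift condition holds.

For the minorization, take $K$ so large that $q_0(z)=\min\{q(z),1\}\In_{\{|z|\le K\}}$ has positive
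integral. The convolution $q_0*q_0$ is continuous and equals $\int q_0^2>0$ at the origin. So for a
large even $m$, the continuous function $q_0^{*m}$ is positive on $\{|z|\le2R\}$. Moves within the
ball of radius $R+mK$ are accepted with probability at least some $a>0$. Hence
$P^m(x,dy)\ge a^mq_0^{*m}(y-x)\,dy$ for $|x|\le R$, and Harris' theorem applies.
\end{proof}

\subsection{Metropolis-Adjusted Langevin Algorithm}

General criteria for MALA can be found in \citet{RT96b}, \citet{BDMM18}, and \citet{DM22}. The first
of these papers also identifies the critical step size for Gaussian tails on the line. In our
application $\pi$ has a Gaussian convolution factor and $\psi$ is asymptotically quadratic, which
allows direct arguments. They use Tweedie's formula \citep[see][]{Efron11}, exponential test functions
as in \citet{AS94}, and a standard expression for the acceptance ratio \citep[see][]{BH13}.

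\begin{proposition}[MALA]\label{prop:mala}
Consider MALA with target $\rho$ and step size $\gamma$, and let $\Sigma$ be positive definite.
\begin{description}
  \item[--] (Necessary condition) Let $\rho$ be the density of $G+J$, where
  $G\sim\mathcal N(0,\Sigma)$ and $J$ is independent of $G$. Geometric ergodicity implies that
  $\int e^{s|x|}\rho(x)\,dx<\infty$ for some $s>0$.
  \item[--] (Sufficient condition) Let $\rho\propto e^{-U}$, where $U\in C^1(\R^d)$ and
  $\nabla U(u)=\Sigma u+o(|u|)$ as $|u|\to\infty$. If $\gamma\|\Sigma\|<2$, the chain is
  geometrically ergodic.
\end{description}
\end{proposition}

\begin{proof}
\emph{Necessary condition.} Let $X_0=G+J$. Differentiating the Gaussian convolution gives Tweedie's
formula $\nabla\log\rho(X_0)=-\E[\Sigma^{-1}G\mid X_0]$. Put $f(x)=e^{s\min\{|x|,k\}}$, where
$0<s\le1$ and $k>0$. Since $e^{-|G|}f(J)\le f(X_0)\le e^{|G|}f(J)$, independence gives
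\[
  \E\bigl[f(X_0)\,|\nabla\log\rho(X_0)|\bigr]\le\E\bigl[f(X_0)\,|\Sigma^{-1}G|\bigr]
  \le\frac{\E\bigl[e^{|G|}|\Sigma^{-1}G|\bigr]}{\E e^{-|G|}}\,\E f(X_0).
\]
As $|X_1-X_0|\le\gamma|\nabla\log\rho(X_0)|+\sqrt{2\gamma}\,|Z|$, we get
$\E[f(X_0)|X_1-X_0|]\le C\,\E f(X_0)$ with $C$ independent of $s$ and $k$.
Let $c=(1-r)/2$ and choose $R>0$ with $\Pb(|X_0|>R)\le c$. For $t\ge e^R$ we have
$\Pb(f(X_0)>t)\le c$, so Lemma~\ref{lem:stay} gives $\Pb(f(X_0)>t\ge f(X_1))\ge c\,\Pb(f(X_0)>t)$.
Integrating over these $t$ and using $f(X_1)\ge f(X_0)(1-s|X_1-X_0|)$, we obtain
\[
  c\,\bigl(\E f(X_0)-e^R\bigr)\le\E\bigl(f(X_0)-f(X_1)\bigr)^+\le sC\,\E f(X_0).
\]
Fix $s$ with $sC\le c/2$. Then $\E f(X_0)\le2e^R$, and we let $k\to\infty$.

\emph{Sufficient condition.} The matrix $A=\mathrm I_d-\gamma\Sigma$ commutes with $\Sigma$ and has
norm less than $1$. For a fixed value of $Z$, the proposal from $u$ is $y=Au+o(|u|)$. Expanding the
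Gaussian proposal densities shows that the logarithm of the acceptance ratio is
\[
  U(u)-U(y)+\frac12\ip{y-u}{\nabla U(u)+\nabla U(y)}
  +\frac\gamma4\bigl(|\nabla U(u)|^2-|\nabla U(y)|^2\bigr).
\]
The first three terms cancel when $U$ is quadratic. Since $U(u)=\frac12\ip{u}{\Sigma u}+o(|u|^2)$
and $\nabla U(u)=\Sigma u+o(|u|)$, the whole expression equals
\begin{equation}\label{eq:ratio}
  \frac\gamma4\bigl(|\Sigma u|^2-|A\Sigma u|^2\bigr)+o(|u|^2),
\end{equation}
which tends to $+\infty$. By dominated convergence the rejection probability tends to $0$. For
$V(u)=1+|u|$ and the random proposal $Y$, it follows that
\[
  \frac{PV(u)}{V(u)}\le\frac{\E V(Y)}{V(u)}+\Pb(\text{rejection})\le\|A\|+o(1).
\]
The first inequality also bounds $PV$ on bounded sets. Accepted moves have a density that is positive
and continuous in $(u,y)$, so the minorization holds with $m=1$.
\end{proof}

\section{Examples}\label{sec:ex}

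\subsection{Symmetric infinitely divisible distributions}

We return to the distribution \eqref{eq:LK}. Heavy tails will be expressed by the condition
\begin{equation}\label{eq:heavy}
  \int_{|x|>1}e^{s|x|}\,\nu(dx)=\infty\qquad\text{for every }s>0.
\end{equation}

\begin{theorem}\label{thm:main}
Let $\pi$ be given by \eqref{eq:LK}, and let $q$ be any symmetric proposal density.
\begin{description}
  \item[--] (Original domain) Under \eqref{eq:heavy}, MHRW with target $\pi$ is not geometrically
  ergodic.
  \item[--] (Fourier domain) Suppose that $\nu$ has a density such that
  \begin{equation}\label{eq:small}
    \lim_{s\to0+}\int_{\Sp}\bigl|s^{d+\alpha}\nu(s\theta)-L(\theta)\bigr|\,d\theta=0
  \end{equation}
  for some $\alpha\in(1,2)$ and some $L\ge0$ with $0<\int_{\Sp}L(\theta)\,d\theta<\infty$. Then
  $C_p<\infty$, and MHRW with target $p$ is geometrically ergodic.
\end{description}
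\end{theorem}

\begin{proof}
\emph{Original domain.} Let $\lambda=\nu(\{|x|>1\})\in(0,\infty)$. Splitting the integral in
\eqref{eq:LK} at $|x|=1$ represents $X\sim\pi$ as $Y+J_1+\dots+J_N$. Here $Y,N,J_1,J_2,\dots$ are
independent, $N$ is Poisson with mean $\lambda$, and each $J_i$ has law
$\lambda^{-1}\In_{\{|x|>1\}}\nu(dx)$. Keeping only the event $N=1$, we find for every $s>0$ that
\[
  \E e^{s|X|}\ge e^{-\lambda}\,\E e^{-s|Y|}\int_{|x|>1}e^{s|x|}\,\nu(dx)=\infty.
\]
So the necessary condition of Proposition~\ref{prop:rw} fails.

\emph{Fourier domain.} For a number $\delta>0$ to be chosen below, put
\[
  W(u)=\frac12\ip{u}{\Sigma u}+\int_{|x|\le\delta}\bigl(1-\cos\ip{u}{x}\bigr)\,\nu(dx).
\]
Then $W\in C^2(\R^d)$, and
\[
  0\le\psi-W\le2\nu(\{|x|>\delta\}),\qquad
  \|\nabla^2W\|\le\|\Sigma\|+\int_{|x|\le\delta}|x|^2\,\nu(dx).
\]
It is enough to show that $\ip{u}{\nabla W(u)}/|u|\to\infty$ as $|u|\to\infty$. Indeed, this gives
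$|\nabla W(u)|\to\infty$ and, by integration along rays, $\psi(u)/|u|\to\infty$. Then $C_p<\infty$,
and Proposition~\ref{prop:rw} applies with $U=\psi$.

Let $\varphi(t)=t\sin t$, so that $|\varphi(t)|\le\min\{|t|,t^2\}$. By scaling, for all real $t$,
\begin{equation}\label{eq:scal}
  \int_0^\infty\varphi(st)\,\frac{ds}{s^{1+\alpha}}=a|t|^\alpha,\qquad
  \int_0^\infty\min\{s|t|,s^2t^2\}\,\frac{ds}{s^{1+\alpha}}=b|t|^\alpha.
\end{equation}
The constants $a$ and $b$ are finite because $1<\alpha<2$. Moreover,
$a=\int_0^\infty s^{-\alpha}\sin s\,ds$ is positive because $s^{-\alpha}$ is decreasing. Hence
\[
  c=a\min_{v\in\Sp}\int_{\Sp}|\ip{v}{\theta}|^\alpha L(\theta)\,d\theta
\]
is positive, being the minimum of a positive continuous function on $\Sp$. Choose $\delta$ so that
the integral in \eqref{eq:small} is at most $c/(2b)$ for $0<s\le\delta$. We drop the term
$\ip{u}{\Sigma u}\ge0$, pass to polar coordinates, and replace $s^{d+\alpha}\nu(s\theta)$ by
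$L(\theta)$. By \eqref{eq:scal},
\begin{align*}
  \ip{u}{\nabla W(u)}
  &\ge\int_0^\delta\!\int_{\Sp}\varphi\bigl(s\ip{u}{\theta}\bigr)\,s^{d+\alpha}\nu(s\theta)\,
     d\theta\,\frac{ds}{s^{1+\alpha}}\\
  &\ge\int_0^\delta\!\int_{\Sp}\varphi\bigl(s\ip{u}{\theta}\bigr)\,L(\theta)\,
     d\theta\,\frac{ds}{s^{1+\alpha}}-\frac c2|u|^\alpha\\
  &\ge\frac c2|u|^\alpha-|u|\,\frac{\delta^{1-\alpha}}{\alpha-1}\int_{\Sp}L(\theta)\,d\theta.
\end{align*}
In the last step we extended the integral to all $s>0$, where its value is at least $c|u|^\alpha$,
and used $|\varphi(t)|\le|t|$ on the added range $s>\delta$. Since $\alpha>1$, the right side
divided by $|u|$ tends to infinity.
\end{proof}

\begin{remark}\label{rem:compare}
Theorem~\ref{thm:main} contains Corollary~2 of \citet{BI19}. The hypothesis in the original domain is
the same. In the Fourier domain, they assume that $s^{d+\alpha}\nu(sy)\to L(y)$ uniformly away from
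the origin for some $\alpha>1$, and that $\inf_{v\in\Sp}\int\varphi(\ip{v}{y})L(y)\,dy>0$. By Fubini's
theorem, $\nu(s\,\cdot)$ is integrable on $\Sp$ for almost every $s$. Uniform convergence on $\Sp$
therefore gives $\int_{\Sp}L<\infty$ and \eqref{eq:small}. As a scaling limit, $L$ is homogeneous of
degree $-d-\alpha$, so the positivity assumption gives $\int_{\Sp}L>0$. Finally, \eqref{eq:small} and
$\int_{|x|\le1}|x|^2\,\nu(dx)<\infty$ force $\int_0^1s^{1-\alpha}\,ds<\infty$, that is, $\alpha<2$.

Their other assumptions are not needed. These include a finite second moment of $\nu$ and the
condition $\int|y|L(y)\,dy<\infty$, which by homogeneity has to be read as an integral away from the
origin. They also require the probability that $p(u+Z)\ge p(u)$ to have a positive lower limit as
$|u|\to\infty$. The proof of \eqref{eq:half}, with $\In_{\{t\le0\}}$ in place of $h$, shows that this
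probability always tends to $1/2$.
\end{remark}

\begin{theorem}\label{thm:mala}
Let $\pi$ be given by \eqref{eq:LK} with $\Sigma$ positive definite.
\begin{description}
  \item[--] (Original domain) Under \eqref{eq:heavy}, there is no step size for which MALA with
  target $\pi$ is geometrically ergodic.
  \item[--] (Fourier domain) If $\int_{|x|>1}|x|\,\nu(dx)<\infty$ and $\gamma\|\Sigma\|<2$, then MALA
  with target $p$ is geometrically ergodic.
\end{description}
\end{theorem}

\begin{proof}
The distribution $\pi$ has $\mathcal N(0,\Sigma)$ as a convolution factor, and we saw above that
under \eqref{eq:heavy} it has no exponential moment. So the necessary condition of
Proposition~\ref{prop:mala} fails. In the Fourier domain, $C_p<\infty$ because
$\psi(u)\ge\frac12\ip{u}{\Sigma u}$. By dominated convergence, $\psi\in C^1(\R^d)$ and
\[
  \frac{|\nabla\psi(u)-\Sigma u|}{|u|}
  \le\int_{\R^d}\min\Bigl\{|x|^2,\frac{|x|}{|u|}\Bigr\}\,\nu(dx)\longrightarrow0,
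  \qquad|u|\to\infty.
\]
This is the sufficient condition of Proposition~\ref{prop:mala}.
\end{proof}

\begin{remark}
Theorem~\ref{thm:mala} gives Corollary~3 of \citet{BI19}, with the step size made explicit. In the
original domain their hypothesis for $n=1$ implies $\nabla\log\nu(x)\to0$, hence
$\log\nu(x)=o(|x|)$, and hence \eqref{eq:heavy}. In the Fourier domain they assume a third moment of
$\nu$ where we assume a first. Their statement does not mention $\gamma$, but a restriction is
unavoidable. Suppose that $\gamma\|\Sigma\|>2$, and let $B_t$ be the unit ball centred at $tv$, where
$v$ is a leading eigenvector of $\Sigma$. For fixed $Z$, the expression \eqref{eq:ratio} tends to
$-\infty$ uniformly on $B_t$ as $t\to\infty$. The rejection probability then tends to $1$ uniformly
on $B_t$, and Lemma~\ref{lem:stay} rules out geometric ergodicity.
\end{remark}

\subsection{Elliptically contoured stable distributions}

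Since Theorem~\ref{thm:main} allows $\nu$ to have an infinite second moment, stable distributions
need no separate argument. We obtain Corollary~1 of \citet{BI19}, again with no acceptance condition.

\begin{corollary}
Let $\F[\pi](u)=\exp\bigl(i\ip{\mu}{u}-\ip{u}{\Lambda u}^{\alpha/2}\bigr)$, where $\Lambda$ is
positive definite, and let $q$ be any symmetric proposal density.
\begin{description}
  \item[--] (Original domain) For $0<\alpha<2$, MHRW with target $\pi$ is not geometrically ergodic.
  \item[--] (Fourier domain) For $1<\alpha\le2$, MHRW with target $p$ is geometrically ergodic.
\end{description}
\end{corollary}

\begin{proof}
Let $\alpha<2$. By rotation invariance and scaling, $\int(1-\cos\ip{w}{y})|y|^{-d-\alpha}\,dy$ is a
positive multiple of $|w|^\alpha$. Substituting $w=\Lambda^{1/2}u$ and $x=\Lambda^{1/2}y$, we see
that \eqref{eq:LK} holds with $\Sigma=0$ and $\nu(x)\propto\ip{x}{\Lambda^{-1}x}^{-(d+\alpha)/2}$.
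This density satisfies \eqref{eq:heavy}, and it satisfies \eqref{eq:small} with
$L(\theta)=\nu(\theta)$. So Theorem~\ref{thm:main} applies. For $\alpha=2$, use
Proposition~\ref{prop:rw} with $U(u)=W(u)=\ip{u}{\Lambda u}$.
\end{proof}

\section{Discussion}\label{sec:disc}

Both parts of Theorem~\ref{thm:main} come from separating the large jumps from the small ones. In the
original domain, one large jump destroys the exponential moments that geometric ergodicity requires.
In the Fourier domain, all large jumps together change $\log p$ by a bounded function, which does not
affect the limit \eqref{eq:half}. As in \citet{BI19}, the conclusions are qualitative. We do not
estimate how the rate depends on the dimension, and we make no claim in the Fourier domain for
$\alpha\le1$.

\end{document}
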